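\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nubar}{\overline{\nu}}

\title{$\nu$-Analysis by Peak Holding: A Short Proof of the
Static Robustness Test for Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a stable linear time-invariant system in discrete time, Kjellqvist and
Doyle reduce robust $\ell_\infty$ stability under diagonal time-varying
uncertainty, with a separate bound on each channel, to a test on a constant
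non-negative matrix. We give a short, self-contained proof. It runs the system
with a feedback that holds past peaks, and shows that the peaks of this single
response, if finite, certify robust stability.
\end{abstract}

\section{Introduction}
An uncertainty that varies in time can undo the cancellations in an impulse
response. As an example, take the two scalar systems
\begin{align*}
\bG_1:\quad y(t)&=\tfrac13\bigl(w(t-1)+w(t-2)+w(t-3)\bigr),\\
\bG_2:\quad y(t)&=\tfrac13\bigl(w(t-1)+w(t-2)-w(t-3)\bigr).
\end{align*}
The feedback $w=y$ destabilizes $\bG_1$. No constant gain in $[-1,1]$
destabilizes $\bG_2$, whose frequency response has modulus at most
$\sqrt5/3$. Yet a linear time-varying feedback with peak gain one does,
because the absolute values of the coefficients sum to one.

The general statement is the result on which Kjellqvist and Doyle build
$\nu$-analysis \cite[Theorem~2]{KD}. Let $\bG$ be a stable, causal, linear
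time-invariant system in discrete time, let $M$ collect the $\ell_1$ norms of
its entries, and prescribe a gain bound for each channel. Some diagonal causal
linear operator within these bounds destabilizes $\bG$ exactly when some
non-negative diagonal matrix $\Delta$ within the same bounds makes $I-\Delta M$
singular. Recent work on computing $\nu$ starts from this
reduction~\cite{KT}.

The proof in \cite{KD} rescales the bounds to one and invokes the $\ell_1$
robust stability theorem of Khammash and Pearson \cite{KP91,KP93,DK}. All the
difficulty lies in that theorem, whose necessity part is proved by designing an
unbounded signal block by block.

This article proves the reduction directly, and the Khammash--Pearson
criterion with it. We design no growing signal. Each channel feeds back the
largest magnitude it has seen so far, multiplied by signs that run through
every finite pattern. If the response to the constant input $\one$ is bounded,
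one passage to the limit shows that its vector $m$ of peaks satisfies
\[
m\ge\one+MRm,
\]
where $R$ is the diagonal matrix of bounds. This is a small-gain condition
with weights $m$. From analysis, the whole proof needs only dominated
convergence for series, the geometric series and the intermediate value
theorem.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting and reviews the classical argument.
The theorem and its complete proof are in Section~\ref{sec:main}.
Section~\ref{sec:nu} deduces the sharp comparison between $\nu$ and its convex
upper bound, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries and notation}\label{sec:prelim}
Inequalities between vectors or matrices, strict or not, hold in every entry.
We write $\one$ for the all-ones vector and for the signal with that value at
all $t\ge0$. Signals are real sequences that vanish for $t<0$; they need not be
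bounded. The \emph{gain} $\|\cdot\|$ of a causal linear operator is its induced
$\ell_\infty$ norm.

The system $\bG$ has $n$ inputs and $n$ outputs and is causal, linear,
time-invariant and stable. That is,
\[
(\bG w)(t)=\sum_{k\ge0}G(k)\,w(t-k),
\]
and its \emph{magnitude matrix} $M$ has finite entries
\[
M_{ij}=\sum_{k\ge0}|G_{ij}(k)|.
\]
The impulse response may be infinite, and $\bG$ need not be rational or
strictly causal.

An \emph{uncertainty} is an operator
$\bDelta=\diag(\bdelta_1,\dots,\bdelta_n)$ whose entries are causal, linear,
possibly time-varying, and of finite gain. The loop
\begin{equation}\label{eq:loop}
y=\bG\bDelta y+u
\end{equation}
is \emph{stable} if $I-\bG\bDelta$, acting on all signals, has a causal inverse
of finite gain. Lightface $\Delta=\diag(\delta_1,\dots,\delta_n)$ denotes a
constant diagonal matrix.

\subsection{Earlier work on diagonal uncertainty}
Khammash and Pearson \cite{KP91,KP93} showed that \eqref{eq:loop} is stable for
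all uncertainties of gain at most one if and only if the spectral radius
$\rho(M)$ is less than one; see also \cite[Theorem~2]{DK}. The unstructured
case is due to Dahleh and Ohta~\cite{DO}. We use neither result.

Theirs is the simplest earlier proof of necessity that we know.\footnote{Our
account of the classical proofs is from recollection of that literature. No
step below depends on it.} It starts from a non-zero $x\ge0$ with $x\le Mx$.
It builds a signal from blocks whose signs match truncated rows of the impulse
response, and raises the amplitudes from block to block. The amplitudes must
diverge in spite of the truncation errors, and must never exceed the output
peaks already attained. An interpolation step then turns the signal into an
uncertainty.

We keep two ideas from that work: matching signs with the impulse response, and
realizing a given trajectory by a linear operator that reads one past peak at
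each time. Bounding a perturbation by the maximum of past outputs is also
standard; see for instance Sokolov~\cite{Sokolov}. Our sign sequence is
Champernowne's construction~\cite{Champernowne}. The second and third steps of
our proof are a standard fact about M-matrices \cite[Ch.~6]{BP} and the usual
scaled small-gain argument, both proved here for completeness. What we believe
to be new is the first step, in which the loop chooses its own amplitudes and
the small-gain weights are read off the response.

\section{The static test from one trajectory}\label{sec:main}
Theorem~2 of \cite{KD} says that the first statement below fails if and only
if the second fails. We connect the two through the third.

\begin{theorem}\label{thm:main}
Let $\bG$ be a stable, causal, linear time-invariant system in discrete time
with magnitude matrix $M$. Let $r_1,\dots,r_n\ge0$ and
$R=\diag(r_1,\dots,r_n)$. The following are equivalent:
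\begin{enumerate}
\item The loop \eqref{eq:loop} is stable for every uncertainty with
$\|\bdelta_j\|\le r_j$ for all $j$.
\item $I-\Delta M$ is invertible for every diagonal matrix $\Delta$ with
$0\le\Delta\le R$.
\item There is a vector $m>0$ with $MRm<m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1) implies 3).}
Write all finite words over the alphabet $\{-1,1\}^n$ one after another to get
a sequence $s(0),s(1),\dots$. For $t=0,1,\dots$ define, in this order,
\begin{equation}\label{eq:peak}
\begin{aligned}
p_j(t)&=\max_{\tau<t}|y_j(\tau)|,\\
w_j(t)&=r_j\,s_j(t)\,p_j(t),\\
y(t)&=\one+(\bG w)(t).
\end{aligned}
\end{equation}
If $\tau_j(t)<t$ attains the maximum, then
$w_j(t)=\epsilon_j(t)\,r_j\,y_j(\tau_j(t))$ for some $\epsilon_j(t)=\pm1$.
Freeze these times and signs, and for any scalar signal $v$ set
\[
(\bdelta_jv)(t)=\epsilon_j(t)\,r_j\,v(\tau_j(t)).
\]
This operator is linear and causal, $\|\bdelta_j\|\le r_j$, and
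$y=\bG\bDelta y+\one$. By 1), $y$ is bounded. Hence $p_j(t)$ increases to the
finite limit $m_j=\sup_t|y_j(t)|$.

Fix $i$. Every word occurs in $s$, so for each $L$ there is a time $t_L\ge L$
with
\[
G_{ij}(k)\,s_j(t_L-k)=|G_{ij}(k)|
\]
for all $j$ and all $0\le k\le L$. For fixed $j$ and $k$ it follows that
\[
G_{ij}(k)\,w_j(t_L-k)\to|G_{ij}(k)|\,r_jm_j\quad(L\to\infty).
\]
The right side is summable over $j$ and $k$, and it bounds the absolute value
of the left side for every $L$. By dominated convergence,
\[
m_i\ge\lim_{L\to\infty}y_i(t_L)=1+(MRm)_i .
\]
This holds for every $i$, which gives 3).

\emph{2) implies 3).}
For $0\le\theta\le1$ we have $\det(I-\theta MR)=\det(I-\theta RM)\ne0$. So
\[
m(\theta)=\one+\theta MR\,m(\theta)
\]
has a unique solution, continuous in $\theta$. Its smallest entry is never
zero, because $m(\theta)\ge0$ forces $m(\theta)\ge\one$. Since $m(0)=\one$, we
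get $m(1)>0$, and $m=m(1)$ satisfies 3).

\emph{3) implies 1) and 2).}
Choose $q<1$ with $MRm\le qm$, and give $\ell_\infty$ the equivalent norm
$\sup_{i,t}|v_i(t)|/m_i$. If $v$ has norm at most one and
$\|\bdelta_j\|\le r_j$ for all $j$, then
\[
|(\bG\bDelta v)_i(t)|\le\sum_jM_{ij}r_jm_j\le qm_i .
\]
So $\bG\bDelta$ has norm at most $q$, and $\sum_{k\ge0}(\bG\bDelta)^k$ is a
causal inverse of $I-\bG\bDelta$ with finite gain. By causality it is an
inverse on unbounded signals too. For $0\le\Delta\le R$, the same estimate on
$\R^n$ makes $M\Delta$ a strict contraction. Hence
$\det(I-\Delta M)=\det(I-M\Delta)\ne0$.
\end{proof}

\begin{remark}
Statement 3) gives $\rho(MR)\le q<1$. Conversely, $\rho(MR)<1$ makes
$I-\theta MR$ invertible on $[0,1]$, which is all that the second step uses.
So the three statements are also equivalent to $\rho(MR)<1$. For $R=I$ this is
the Khammash--Pearson criterion.
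\end{remark}

\begin{remark}
The first step uses 1) only to know that $y$ is bounded. Whenever 3) fails,
including the critical case $\rho(MR)=1$, it therefore produces a strictly
causal uncertainty within the bounds for which the constant input has an
unbounded response. The instability does not come from an ill-posed loop.
\end{remark}

\begin{remark}
The wording of \cite[Theorem~2]{KD} leaves the time invariance of $\bG$
implicit. It is a hypothesis of the theorem invoked there, it is explicit in
\cite{KT}, and the equivalence is false without it. Take $n=1$ and $r_1=1$, and
let $(\bG w)(1)=w(0)$ and $(\bG w)(t)=0$ for $t\ne1$. This system has gain
$M=1$, so 2) fails. But causality gives $\bG\bDelta\bG=0$, so every loop is
stable, with inverse $I+\bG\bDelta$. Our proof that 2) implies 1) does hold for
time-varying $\bG$, with $M_{ij}$ the gain of its $(i,j)$ entry.
\end{remark}

\section{Consequences for $\nu$ and $\nubar$}\label{sec:nu}
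The vector $m$ also gives a direct proof of the comparison between the two
robustness measures of \cite{KD}. We first recall them.

\begin{definition}[\cite{KD}]
With $\inf\emptyset=\infty$ and $1/\infty=0$,
\begin{align*}
\nu&=1\Big/\inf\Bigl\{\sum_j\|\bdelta_j\|:
\text{\eqref{eq:loop} is not stable}\Bigr\},\\
\nubar&=\inf_{m>0}\ \max_{i,j}\,M_{ij}m_j/m_i .
\end{align*}
\end{definition}

The numbers $M_{ij}m_j/m_i$ are the entries of $DMD^{-1}$ for
$D=\diag(m)^{-1}$.

\begin{corollary}\label{cor:static}
For $\bG$ as in Theorem~\ref{thm:main},
\[
1/\nu=\inf\{\tr\Delta:\Delta\ge0\text{ diagonal},\ \det(I-\Delta M)=0\}.
\]
\end{corollary}

\begin{proof}
Given a destabilizing $\bDelta$, apply Theorem~\ref{thm:main} with
$r_j=\|\bdelta_j\|$. Given $\Delta\ge0$ with $I-\Delta M$ singular, apply it
with $R=\Delta$. In each case we get a perturbation of the other kind that is
no larger in any channel.
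\end{proof}

Call $\bG$ a \emph{pure ring} if, after relabeling the channels, the non-zero
entries of $M$ are exactly $M_{12},M_{23},\dots,M_{n1}$.

\begin{theorem}[Theorem 4 in \cite{KD}]
For $\bG$ as in Theorem~\ref{thm:main},
\[
\nu\le\nubar\le n\nu .
\]
The left inequality is an equality if, for some positive diagonal $D$, a
largest entry of $DMD^{-1}$ lies on the diagonal. The right one is an equality
for pure rings.
\end{theorem}

\begin{proof}
Let $\gamma>\nubar$, and choose $m>0$ with $M_{ij}m_j\le\gamma m_i$ for all
$i,j$. Then $MRm\le\gamma(\tr R)\,m$, so 3), and hence 1), holds whenever
$\tr R<1/\gamma$. Thus $\nu\le\gamma$.

Let $\gamma>n\nu$ and $R=I/\gamma$. Then $\tr R<1/\nu$, so 1) holds. By 3)
there is an $m>0$ with $M_{ij}m_j\le(Mm)_i<\gamma m_i$. Thus
$\nubar\le\gamma$.

If $M_{ii}$ is a largest entry of $DMD^{-1}$, then $\nubar\le M_{ii}\le\nu$.
The last inequality is trivial if $M_{ii}=0$. Otherwise use
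Corollary~\ref{cor:static} with $\delta_i=1/M_{ii}$ and all other
$\delta_j=0$.

For a pure ring, let $g$ be the geometric mean of the $n$ non-zero entries of
$M$. Diagonal similarity preserves their product, so $\nubar\ge g$. Also
$\det(I-\Delta M)=1-g^n\delta_1\cdots\delta_n$. If this vanishes for some
$\Delta\ge0$, the inequality of arithmetic and geometric means gives
$\tr\Delta\ge n/g$. By Corollary~\ref{cor:static}, $n\nu\le g\le\nubar$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For stable linear time-invariant systems in discrete time, robust $\ell_\infty$
stability under diagonal time-varying uncertainty is decided by the single
trajectory \eqref{eq:peak}. If it is unbounded, its peak times and signs define
a destabilizing uncertainty. If it is bounded, its peaks are small-gain
weights. A running maximum is monotone and respects the gain bound by
definition. The proof therefore needs no Perron--Frobenius theory, no tail
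estimates, no schedule of block lengths and amplitudes, and no induction to
establish growth. Infinite impulse responses, reducible magnitude matrices,
zero bounds and the critical case are all covered by the same lines.

\end{document}
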